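# A Short Proof of the Regret Bound for Learning Classifier Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stream mining system can learn its best classifier chain from the overall reward alone, with no messages between classifiers. The main theorem of Xu, Tekin and van der Schaar (Allerton 2013) states that their local learning algorithm does so with regret logarithmic in time, and that the coefficient of the logarithm is linear in the number of classification functions. We prove this with one application of the Azuma–Hoeffding inequality and two elementary sums. The algorithm, the condition on its parameter and the coefficient of the logarithm are unchanged. The additive constant has to change, because the printed one is false: we give a counterexample with two classifiers of two functions each. We also show that our constant is the best possible up to an absolute factor. The bound for the global learning algorithm follows, as printed, from the case of one classifier.**

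## I. Introduction

Real-time stream mining tasks are often split among $M$ distributed classifiers, each of which chooses one of $K$ classification functions. The accuracies and costs of the functions are unknown, and only the reward of the whole chain is observed. A learner that treats every chain as a separate bandit arm must explore $K^M$ arms.

Xu, Tekin and van der Schaar [1] showed how to avoid this when the best function of each classifier does not depend on the choices of the others. In their *local learning algorithm*, the classifiers take turns testing their functions while the others hold still. Their main result, Theorem 2 of [1], bounds the regret after $n$ periods by $A(K-1)M\Delta^{max}\ln n$ plus a constant. Here $A$ is the exploration parameter and $\Delta^{max}$ is the largest loss that one wrong function can cause.

In this paper we give a shorter proof. We count the mistakes of a single classifier, and we compare two of its functions through the differences of their rewards within each turn. The error exponent is then twice that of [1]. As a result, the condition on $A$ in [1] bounds the probability of a mistake in exploitation period $t$ by $K/t^2$. Exploitation starts only after period $K$, so each classifier makes less than one expected mistake in all exploitation periods together.

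We do not prove the additive constant printed in Theorem 2 of [1], because the inequality with that constant is false. We replace it by a correct constant and prove a matching lower bound. The lower bound serves only to justify the change and is not used in the proof of the main theorem, which is contained in Appendix B.

## II. Related Works

The closest work is [1]. The model, both algorithms and the observation that relative rewards suffice all come from there. A journal paper [2] develops this approach for general multi-agent systems. We have seen only its abstract and make no claim about its constants. Deterministic logarithmic exploration schedules, with separate accounts for exploration and exploitation, are analyzed for ordinary bandits by Vakili, Liu and Zhao [3]. We keep that separation.

Zimmert and Seldin [4] study the same reward structure under the name of factored bandits. They also work with reward differences and charge the regret to individual factors. Their elimination algorithm needs no knowledge of the gaps, but its analysis requires a time-uniform concentration inequality and does not apply to the algorithm of [1].

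Our tools are standard. Applying concentration directly to the difference of two averages is the textbook treatment of explore-then-commit [5, Ch. 6]. Setting aside an initial stretch of order $\ln K$ divided by the squared gap appears in prediction with expert advice; see Mourtada and Gaïffas [6], who also prove a lower bound for that setting. Our contribution is the short proof that these tools give for the algorithm of [1], and the correction of its bound. Table I compares the two proofs in the notation introduced below.

| | Proof in [1] | This paper |
|---|---|---|
| Comparing two functions | two averages, each kept from a midpoint | one sum of differences |
| Error bound per function after $l$ phases | $2e^{-\gamma l/2}$ | $e^{-\gamma l}$ |
| Exploration loss | nested sum over phases, subphases and classifiers | one sum over phases |
| Exploitation term | $2B$, unbounded as $A\downarrow 2/\gamma$ | $1$ |
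| Global algorithm | separate proof | the case $M=1$ |

TABLE I. COMPARISON WITH THE ORIGINAL PROOF

## III. System Model

### A. Chains and rewards

Classifier $m\in\{1,\dots,M\}$ has a set $\mathcal F_m$ of $K\ge2$ functions. In period $t$ it selects $a_m(t)\in\mathcal F_m$, and these choices form the chain $\mathbf a(t)$. All classifiers then observe the reward $r(t)$, which is the indicator of a correct final label minus the cost.

Given the past and the chain $\mathbf a(t)=\mathbf a$, the reward has mean $\mu(\mathbf a)$ and lies in an interval of length $D>0$. The interval may depend on $\mathbf a$.

### B. The regret of learning

Let $\mathbf a^*=(f_1^*,\dots,f_M^*)$ maximize $\mu$. The regret after $n$ periods is

$$R(n)=n\mu(\mathbf a^*)-\mathbb E\sum_{t=1}^n r(t)=\mathbb E\sum_{t=1}^n\big[\mu(\mathbf a^*)-\mu(\mathbf a(t))\big]. \tag{1}$$

### C. Reward gaps

The local algorithm is analyzed under the following assumption.

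**Assumption 1.** *For every $m$, every $f\in\mathcal F_m\setminus\{f_m^*\}$ and every choice $\mathbf b$ of the other classifiers,*

$$0<\Delta^{min}\le\mu(f_m^*,\mathbf b)-\mu(f,\mathbf b)\le\Delta^{max}. \tag{2}$$

The hypotheses of [1, Theorem 2] imply this. There, $\Delta^{min}$ and $\Delta^{max}$ are defined as the extreme values of these differences. The monotone contribution assumption of [1] makes the differences nonnegative, and the condition on $A$ requires $\Delta^{min}\neq0$.

Let $J(\mathbf a)$ be the number of classifiers $m$ with $a_m\ne f_m^*$. Correcting them one at a time gives

$$\Delta^{min}J(\mathbf a)\le\mu(\mathbf a^*)-\mu(\mathbf a)\le\Delta^{max}J(\mathbf a). \tag{3}$$

Throughout, we write $\gamma=(\Delta^{min}/D)^2$.

## IV. Learning Algorithms

The two algorithms of [1] share a schedule with a parameter $A>0$. Let $N(t)$ be the number of exploration phases completed before period $t$. Whenever no phase is in progress:

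- If $N(t)\le A\ln t$, a new exploration phase starts in period $t$.
- If $N(t)>A\ln t$, then $t$ is an exploitation period.

Exploration phases have a fixed length, so the schedule is deterministic. The first phase starts in period 1, and at most $A\ln n+1$ phases start by period $n$. The bounds in [1] involve the series $B=\sum_{t\ge1}t^{-A\gamma/2}$, which exceeds 1.

### A. Global learning algorithm

An exploration phase plays each of the $K^M$ chains once, in a fixed order. An exploitation period plays the chain with the highest average exploration reward.

**Theorem 1.** *Suppose that $0<\Delta^{min}\le\mu(\mathbf a^*)-\mu(\mathbf a)\le M\Delta^{max}$ for all $\mathbf a\ne\mathbf a^*$. If $A>2/\gamma$, then for every $n\ge1$ the global learning algorithm satisfies*

$$R(n)\le M\Delta^{max}\big[(K^M-1)(A\ln n+1)+1\big]. \tag{4}$$

*Proof:* See Appendix A. ■

This is [1, Theorem 1] with $B$ improved to 1. The gap hypothesis is the one used in the proof in [1]. It follows from (3), but it does not require Assumption 1.

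### B. Local learning algorithm

Each classifier keeps one of its functions as its *leader*. The initial leader is arbitrary.

(1) *Exploration phase*: The phase has $M$ subphases of $K$ periods each. In subphase $m$, classifier $m$ *tests* each of its functions once, in a fixed order, while every other classifier plays its leader. When the phase ends, each classifier takes as its new leader a function with the highest average reward over its own tests so far. Ties are broken arbitrarily.

(2) *Exploitation period*: Every classifier plays its leader.

**Theorem 2.** *Under Assumption 1, if $A>2/\gamma$, then for every $n\ge1$ the local learning algorithm satisfies*

$$R(n)\le M\Delta^{max}\big[(K-1)(A\ln n+1)+K(M-1)\,C+1\big], \tag{5}$$

*where $C=1+(1+\ln K)/\gamma$.*

*Proof:* See Appendix B. ■

For comparison, the bound printed in [1, Theorem 2] is

$$R(n)\le M\Delta^{max}\big[(K-1)(A\ln n+1)+K(M-1)\,2e^{\gamma/2}+2B\big]. \tag{6}$$

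Thus (5) improves $2B$ to 1 and replaces $2e^{\gamma/2}$ by $C$. The next section shows that the second change is necessary.

## V. A Counterexample and a Lower Bound

The factor $2e^{\gamma/2}$ results from two slips in [1]. Equation (24) there bounds $\sum_{l\ge0}e^{-\gamma l/2}$ by $e^{\gamma/2}$, although the sum exceeds $2/\gamma$. Equation (23) there accounts for only one of the $K-1$ wrong functions that might be the leader.

The following system shows that both slips affect the statement. Every function classifies perfectly, and the cost in period $t$ is $\varepsilon J(\mathbf a(t))+1-\xi_t$, where the $\xi_t$ are independent fair bits. Hence

$$r(t)=\xi_t-\varepsilon J(\mathbf a(t)). \tag{7}$$

Expected costs are additive over the classifiers, so the monotone contribution assumption of [1] holds. We have $D=1$, $\Delta^{min}=\Delta^{max}=\varepsilon$ and $\gamma=\varepsilon^2$. There are infinitely many exploitation periods, since exploration takes only $O(\ln n)$ of the first $n$ periods.

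**Theorem 3.** *Run the local learning algorithm on the system (7), with any initial leaders and any tie-breaking rule.*

*(a) If $K=M=2$, $\varepsilon=1/20$ and $A=4/\gamma=1600$, then (6) fails in every exploitation period $n$.*

*(b) There is an absolute constant $c>0$ such that, for all $K,M\ge2$, $0<\varepsilon\le1/4$ and $A>2/\gamma$, every sufficiently late exploitation period $n$ satisfies*

$$R(n)\ge M\Delta^{max}\big[(K-1)A\ln n+c\,K(M-1)\,C\big]. \tag{8}$$

*Proof:* See Appendix C. ■

For $M\ge2$, the terms in the bracket of (5) that do not depend on $n$ total at most $2K(M-1)C$. So the coefficient of $\ln n$ in (5) is attained, and the additive constant is attained up to an absolute factor.

## VI. Conclusion

The regret bounds for both algorithms of [1] follow from one estimate of the probability that a classifier has the wrong leader. The proof keeps the original range of $A$ and the original logarithmic term. It also gives the correct order of the additive constant, which is the cost of playing wrong leaders while other classifiers run their tests.

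## Appendix A: Proof of Theorem 1

The global algorithm is the local algorithm for a single classifier whose functions are the $K^M$ chains. This classifier satisfies (2) with the bounds $\Delta^{min}$ and $M\Delta^{max}$. Theorem 2, with $(M,K,\Delta^{max})$ replaced by $(1,K^M,M\Delta^{max})$, gives (4). ■

## Appendix B: Proof of Theorem 2

We use the Azuma–Hoeffding inequality [7], [8, Lemma A.7]. If $Y_1,\dots,Y_k$ are martingale differences and each lies in an interval of length $D$ determined by the past, then for $x>0$,

$$P(Y_1+\dots+Y_k\ge x)\le e^{-2x^2/(kD^2)}. \tag{9}$$

Fix a classifier $m$, and call period $t$ a *mistake* if $a_m(t)\ne f_m^*$. By (1) and (3), it suffices to show that the expected number of mistakes up to period $n$ is at most the bracket in (5).

*The leader.* Let $\eta(t)=r(t)-\mu(\mathbf a(t))$ and fix $f\ne f_m^*$. Let $s_j$ and $t_j$ be the periods of phase $j$ in which classifier $m$ tests $f$ and $f_m^*$, respectively. The other classifiers make the same choices in these two periods, so (2) gives

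$$\sum_{j=1}^l\big[r(s_j)-r(t_j)\big]\le\sum_{j=1}^l\big[\eta(s_j)-\eta(t_j)\big]-l\Delta^{min}. \tag{10}$$

If $f$ is the leader after $l\ge1$ phases, the left side is nonnegative, so the sum on the right is at least $l\Delta^{min}$. The periods $s_j,t_j$ are deterministic, so this sum, read in time order, consists of $2l$ martingale differences. By (9), the event has probability at most $e^{-\gamma l}$. Summing over $f$, the probability $p_l$ of a wrong leader after $l$ phases satisfies

$$p_l\le\min\{1,Ke^{-\gamma l}\}. \tag{11}$$

This also holds trivially for $l=0$.

*The count.* At most $A\ln n+1$ phases start by period $n$. Phase $l+1$ has $K-1$ mistakes in the tests of classifier $m$, and each of its $K(M-1)$ periods outside subphase $m$ is a mistake with probability $p_l$. An exploitation period $t$ has $t>K$ and $\gamma N(t)>2\ln t$, so it is a mistake with probability $p_{N(t)}\le K/t^2$. The expected number of mistakes is therefore at most

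$$(K-1)(A\ln n+1)+K(M-1)\sum_{l\ge0}\min\{1,Ke^{-\gamma l}\}+\sum_{t>K}\frac K{t^2}. \tag{12}$$

The first sum is at most $1+\int_0^\infty\min\{1,Ke^{-\gamma x}\}\,dx=C$. The second is at most $\int_K^\infty Kx^{-2}\,dx=1$. ■

## Appendix C: Proof of Theorem 3

In the system (7), the regret equals $\varepsilon$ times the expected total number of mistakes of all classifiers.

Fix a classifier $m$ and $l\ge1$. Let $X_f$ be the sum of the bits $\xi_t$ over its first $l$ tests of $f$, and write $X_*$ for $X_{f_m^*}$. These $K$ variables are independent and binomial with parameters $(l,1/2)$. The penalty due to the other classifiers is constant within a subphase. So the total test reward of $f\neq f_m^*$ minus that of $f_m^*$ is $X_f-X_*-l\varepsilon$. The leader after $l$ phases is therefore wrong with probability at least

$$q_l=P\Big(\max_{f\ne f_m^*}X_f>X_*+l\varepsilon\Big).$$

In an exploitation period $n$, there have been $N(n)>A\ln n$ complete phases. Counting only the mistakes in those phases gives

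$$R(n)\ge M\varepsilon\Big[(K-1)A\ln n+K(M-1)\sum_{l=1}^{N(n)-1}q_l\Big]. \tag{13}$$

*Part (a).* For $1\le l\le19$ we have $l\varepsilon<1$, so $q_l=P(X_f>X_*)$. The difference $X_f-X_*$ is symmetric and is odd with probability $1/2$. Hence $q_l\ge1/4$. Since $N(n)>1600\ln2>20$, the bracket in (13) is at least $A\ln n+9.5$.

Here $B=\pi^2/6$, so the bracket in (6) equals

$$A\ln n+1+4e^{1/800}+\pi^2/3<A\ln n+8.3.$$

Thus (6) fails.

*Part (b).* Consider the integers $l$ with

$$1\le l\varepsilon^2\le2+\tfrac1{16}\ln K. \tag{14}$$

Since $\varepsilon\le1/4$, there are at least $\varepsilon^{-2}(1+\frac1{16}\ln K)-1\ge C/16$ of them.

For such an $l$, let $E$ be the event that a sum of $l$ independent bits exceeds $l/2+l\varepsilon$. Let $P$ be the law of fair bits, and let $Q$ be the law of bits with mean $1/2+2\varepsilon$. Chebyshev's inequality gives $Q(E)\ge1-1/(4l\varepsilon^2)\ge3/4$. By the Cauchy–Schwarz inequality and (14),

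$$\frac9{16}\le Q(E)^2\le P(E)\,\mathbb E_P\Big[\Big(\frac{dQ}{dP}\Big)^2\Big]=P(E)(1+16\varepsilon^2)^l\le P(E)\,e^{32}K.$$

Hence $(K-1)P(E)\ge e^{-34}$. Using $P(X_*\le l/2)\ge1/2$ and independence,

$$q_l\ge\tfrac12\big[1-(1-P(E))^{K-1}\big]\ge\tfrac12\big[1-\exp(-e^{-34})\big]=:c_0>0.$$

Once $N(n)$ exceeds every $l$ satisfying (14), inequality (13) gives (8) with $c=c_0/16$. ■
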